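\documentclass{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Gsub}{G^{(n_0)}}
\newcommand{\glink}{\textnormal{link}}
\newcommand{\gtwostar}{\textnormal{2-star}}
\newcommand{\gtriangle}{\textnormal{triangle}}

\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}

\begin{document}

\title{A short proof of subgraph count concentration in random intersection
graphs with thinned communities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Subgraph counts in thinned random intersection graphs}
\institute{}
\maketitle

\begin{abstract}
This paper concerns a sparse random graph built from overlapping communities,
each of which links any two of its members with probability $q$. A theorem of
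Karjalainen, van Leeuwaarden and Leskel\"a states that the numbers of links,
2-stars, and triangles in a large enough induced subgraph are concentrated
around their means. We give a short and self-contained proof under the original
assumptions. The proof deletes one community, bounds the number of lost
subgraphs using node degrees, and applies the Efron--Stein inequality. It shows
that the variance of each count is at most a constant times its mean, and
involves no classification of pairs of subgraphs. The consistency of the
associated moment estimators follows.
\end{abstract}

\section{Introduction}

Counts of small subgraphs are a convenient way to fit a random graph to data.
The links determine the mean degree, the 2-stars add the degree variance, and
the triangles add the transitivity. Such a fit can be trusted when the counts in
a single sample are close to their expected values. In a random intersection
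graph (RIG) \cite{KSS,GJ} this takes some work to verify, because links are
created in groups by overlapping communities, and even node-disjoint links may
be dependent.

Karjalainen, van Leeuwaarden and Leskel\"a \cite{KLL} studied a thinned RIG with
$n$ nodes, of which $n_0$ are observed. Their main theorem gives concentration
of the link count for $n_0 \gg n^{1/2}$, and of the 2-star and triangle counts
for $n_0 \gg n^{2/3}$. As in the earlier treatment of the binomial RIG
\cite{KL}, the variance is expanded over pairs of copies of the subgraph. For
2-stars this leads to ten possible unions, whose probabilities are bounded with
the help of a computer search, and to a finer computation over 15 partitions for
two disjoint copies. The arguments for 2-stars and triangles are presented in
\cite{KLL} as sketches.

The closest later work is by Gr\"ohn, Karjalainen and Leskel\"a \cite{GKL}, who
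carry out this expansion for every connected subgraph in a more general model.
They consider $n_0=n$, but their estimates can be applied to induced subgraphs
as well. The tables are replaced by two combinatorial lemmas on edge covers,
Bonferroni bounds over assignments of links to communities, and a separate
covariance estimate for disjoint copies. Other methods are available for fully
observed graphs. Kurauskas \cite{Kur} treats RIGs without thinning through local
weak convergence and Sidorenko's inequality. In \cite{BKL}, the count of a
2-connected subgraph is approximated by a sum of independent counts within
communities. This covers triangles but not 2-stars, a nonvanishing share of
which are formed by two communities.

In this paper we prove the theorem of \cite{KLL} without expanding over pairs of
copies. Since the communities are independent, the variance is controlled by the
number of copies lost when one community is deleted. A lost 2-star or triangle
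either lies inside that community, or consists of two members and a neighbor of
one of them. This observation covers both subgraphs at once, and reduces the
problem to the moments of a community size and the second moment of a degree.
We never need the probability that the graph contains a given subgraph on more
than three nodes, so the edge covers, the Bonferroni bounds, and the
cancellation for disjoint copies all drop out.

The variance inequality is due to Efron and Stein \cite{ES} and Steele
\cite{Steele}, and leaving out one variable is a standard way to use it
\cite[Section 3.1]{BLM}. We include its proof, which takes a few lines. For RIGs
it has been applied to the maximum cut in \cite{NRS}, by resampling single
memberships. Our contribution is the application to whole communities through
the bound \eqref{eq:Lost}, which has the correct order for every $n_0$. We do
not aim at the generality of \cite{GKL}.

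\vspace{.3cm}
\noindent{\bf Notation.}
Let $[n] = \{1,\dots,n\}$, $(x)_j = x(x-1)\cdots(x-j+1)$, and
$(\pi)_j = \sum_x (x)_j \pi(x)$. For nonnegative sequences, $a \lesssim b$
stands for $a = O(b)$, $a \ll b$ for $a = o(b)$, $a \sim b$ for $a/b \to 1$, and
$a \asymp b$ for $a \lesssim b \lesssim a$. A term $o_\pr(1)$ tends to zero in
probability. Subgraphs are not required to be induced.

\section{Model description}

The model has parameters $(n,m,\pi,q)$, with $\pi$ a probability distribution on
$\{0,\dots,n\}$ and $q \in [0,1]$. Community $k$ is generated by drawing a size
from $\pi$, choosing a uniformly random set $V_k \subset [n]$ of that size, and
linking each node pair in $V_k$ independently with probability $q$. The
communities $k=1,\dots,m$ are mutually independent, and $G$ is the graph on
$[n]$ in which two nodes are adjacent if at least one community links them.

We observe the subgraph $\Gsub$ induced by $n_0$ nodes chosen independently of
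$G$, where $3 \le n_0 \le n$. By symmetry we may take these nodes to be $[n_0]$.
The observed fraction of nodes is denoted by
\[
 \rho = n_0/n \le 1.
\]

\section{Analysis of local model characteristics}

\subsection{Sparse parameter regime}

All parameters, including $n_0$, depend on a suppressed scale parameter along
which $n \to \infty$. We work in the regime of \cite{KLL}.

\begin{assumption}[Balanced sparse regime]
\label{ass:Balanced}
Each of $m/n$, $q$, $(\pi)_1$, $(\pi)_2$, and $(\pi)_3$ has a limit in
$(0,\infty)$.
\end{assumption}

A fixed set of $j$ nodes is contained in $V_k$ with probability
$p_j = (\pi)_j/(n)_j$. The proofs of Proposition~\ref{the:Densities} and
Theorem~\ref{the:Counts} use Assumption~\ref{ass:Balanced} only through
\begin{equation}
 \label{eq:Orders}
 m \asymp n, \qquad q \asymp 1, \qquad p_2 \asymp n^{-2},
 \qquad p_3 \asymp n^{-3}.
\end{equation}

\subsection{Subgraph densities}

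Let $\pr(\glink)$, $\pr(\gtwostar)$, and $\pr(\gtriangle)$ be the probabilities
that $G$ contains a fixed link $K_2$, a fixed 2-star $S_2$ (a path with two
links), and a fixed triangle $K_3$. The following approximations are known
\cite[Section 3]{KLL}. A direct derivation is given in
Section~\ref{sec:Densities}.

\begin{proposition}
\label{the:Densities}
Under Assumption~\ref{ass:Balanced},
\begin{align*}
 \pr(\glink) &\sim m q p_2 \asymp n^{-1}, \\
 \pr(\gtwostar) &\sim m q^2 p_3 + (m q p_2)^2 \asymp n^{-2}, \\
 \pr(\gtriangle) &\sim m q^3 p_3 \asymp n^{-2}.
\end{align*}
\end{proposition}

\section{Parameter estimation of sparse models}

\subsection{Empirical subgraph counts}

Let $N_R$ be the number of subgraphs of $\Gsub$ isomorphic to $R$. The second
assertion below is the main theorem of \cite[Section 4.1]{KLL}. The proof is in
Section~\ref{sec:Counts}.

\begin{theorem}
\label{the:Counts}
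Let Assumption~\ref{ass:Balanced} hold, and let $R \in \{K_2, S_2, K_3\}$ have
$r$ nodes. If $(\pi)_{2r} \lesssim 1$, then
\begin{equation}
 \label{eq:Variance}
 \Var(N_R) \ \lesssim \ \E N_R \ \asymp \ n_0^r / n^{r-1}.
\end{equation}
In particular,
\begin{equation}
 \label{eq:Concentration}
 N_R = (1+o_\pr(1)) \, \E N_R
\end{equation}
holds for links when $(\pi)_4 \lesssim 1$ and $n_0 \gg n^{1/2}$, and for 2-stars
and triangles when $(\pi)_6 \lesssim 1$ and $n_0 \gg n^{2/3}$.
\end{theorem}

\subsection{Parameter estimation in the Bernoulli model}

Fix $\lambda, \mu > 0$ and $q \in (0,1]$. In the Bernoulli model, $\pi$ is the
binomial distribution with $n$ trials and success probability $p$, and
\[
 m = \left\lfloor \frac{\mu^2 q}{\lambda} n \right\rfloor,
 \qquad
 p = \frac{\lambda}{\mu q n}.
\]
The estimators proposed in \cite{KLL} are
$\hat\lambda = (n-1) N_{K_2} / \binom{n_0}{2}$ and
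\[
 \hat\mu = \frac{2 N_{K_2}^2}{n_0 N_{S_2} - 2 N_{K_2}^2},
 \qquad
 \hat q = \frac{3 n_0 N_{K_3}}{n_0 N_{S_2} - 2 N_{K_2}^2},
\]
with arbitrary values when the denominator vanishes. Their consistency is
deduced as in \cite[Section 4.2]{KLL}.

\begin{theorem}
\label{the:Consistency}
In the Bernoulli model with $n_0 \gg n^{2/3}$, we have
$(\hat\lambda, \hat\mu, \hat q) \to (\lambda,\mu,q)$ in probability.
\end{theorem}

\begin{proof}
Here $p_j = p^j$ and $(\pi)_j \to (\lambda/(\mu q))^j$ for every $j$, so
Proposition~\ref{the:Densities} and Theorem~\ref{the:Counts} apply. The set
$[n_0]$ supports $\binom{n_0}{2}$ links, $3\binom{n_0}{3}$ 2-stars, and
$\binom{n_0}{3}$ triangles. Since $mqp^2 \sim \lambda/n$ and
$mq^2p^3 \sim \lambda^2/(\mu n^2)$, we obtain $\hat\lambda \to \lambda$ and,
with $t = \lambda^2 n_0^4/(2n^2)$,
\[
 \frac{2N_{K_2}^2}{t} \to 1, \qquad
 \frac{n_0 N_{S_2}}{t} \to 1 + \frac{1}{\mu}, \qquad
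 \frac{3 n_0 N_{K_3}}{t} \to \frac{q}{\mu}
\]
in probability. The common denominator of $\hat\mu$ and $\hat q$, divided by
$t$, thus tends to $1/\mu > 0$, and taking ratios completes the proof.
\qed
\end{proof}

\section{Technical proofs}

\subsection{Analysis of subgraph densities}
\label{sec:Densities}

\begin{proof}[of Proposition~\ref{the:Densities}]
By the mean value theorem,
\begin{equation}
 \label{eq:MVT}
 (1-x)^m - (1-y)^m = (1+o(1)) \, m (y-x)
 \qquad \text{for } 0 \le x,y \ll 1/m.
\end{equation}
One community creates a given link with probability $a = qp_2 \asymp n^{-2}$,
and a given 2-star with probability $b = q^2p_3 \asymp n^{-3}$. Hence
$\pr(\glink) = 1-(1-a)^m \sim ma$.

A community creates neither link of a given 2-star with probability $1-2a+b$.
Two events have the same covariance as their complements, so
\[
 \pr(\gtwostar) - \pr(\glink)^2
 = (1-2a+b)^m - (1-2a+a^2)^m
 \sim m(b-a^2) \sim mb.
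\]

The three links of a triangle can be assigned to one, two, or three communities.
Keeping only the first possibility gives a lower bound, and summing over all
assignments gives an upper bound:
\[
 1 - (1-q^3p_3)^m
 \ \le \ \pr(\gtriangle)
 \ \le \ q^3 \left( m p_3 + 3 m^2 p_2 p_3 + m^3 p_2^3 \right).
\]
The left side is asymptotic to $mq^3p_3 \asymp n^{-2}$ by \eqref{eq:MVT}, and
the right side equals $mq^3p_3 + O(n^{-3})$ by \eqref{eq:Orders}.
\qed
\end{proof}

\subsection{Analysis of observed subgraph counts}
\label{sec:Counts}

\begin{lemma}[Efron--Stein inequality]
\label{the:ES}
Let $Z, Z_1, \dots, Z_m$ be bounded functions of independent random elements
$\xi_1,\dots,\xi_m$, where $Z_k$ does not depend on $\xi_k$. Then
$\Var(Z) \le \sum_k \E (Z-Z_k)^2$.
\end{lemma}

\begin{proof}
Let $\E_k$ be the conditional expectation given $\xi_1,\dots,\xi_k$. The
operators $P_k = \E_k - \E_{k-1}$ are orthogonal projections in $L^2$ with
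mutually orthogonal ranges, and $Z - \E Z = \sum_k P_k Z$. By independence,
$P_k Z_k = 0$. Therefore
$\Var(Z) = \sum_k \|P_k(Z-Z_k)\|_2^2 \le \sum_k \|Z-Z_k\|_2^2$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{the:Counts}]
Proposition~\ref{the:Densities} gives $\E N_R \asymp n_0^r n^{1-r} = n\rho^r$.
This tends to infinity when $n_0 \gg n^{1-1/r}$, so \eqref{eq:Concentration}
follows from \eqref{eq:Variance} and Chebyshev's inequality.

To bound the variance, let $H$ be the graph on $[n_0]$ formed by the observed
links of communities $2,\dots,m$. Let $\Delta$ be the number of \emph{lost}
copies of $R$, meaning those contained in $\Gsub$ but not in $H$. The
communities are independent and identically distributed, so Lemma~\ref{the:ES}
gives
\[
 \Var(N_R) \le m \, \E \Delta^2.
\]
As $m \asymp n$, it remains to show that $\E \Delta^2 \lesssim \rho^r$.

Let $W = V_1 \cap [n_0]$ and $X = |W|$. For $j \le 2r$ we have
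$(\pi)_j \le (2r)! + (\pi)_{2r} \lesssim 1$, and so $p_j \lesssim n^{-j}$.
Summing over all $s$-element sets $A,B \subset [n_0]$, we find that
\begin{equation}
 \label{eq:Size}
 \E \binom{X}{s}^2
 = \sum_{A,B} p_{|A \cup B|}
 \lesssim \sum_{j=s}^{2s} n_0^j n^{-j}
 \lesssim \rho^s,
 \qquad 2 \le s \le r.
\end{equation}
Both ends of a lost link are in $W$. Thus $\Delta \le \binom{X}{2}$ for $R=K_2$,
and \eqref{eq:Size} settles this case.

Now let $R$ be the 2-star or the triangle, and let $d_v$ be the degree of $v$ in
$H$. A lost copy has a link $\{u,v\} \subset W$, and joins its third node to $u$
or $v$. If the third node is outside $W$, then the joining link belongs to $H$,
which leaves at most $d_u+d_v$ choices for that node. Any three nodes support at
most three copies of $R$, and therefore
\begin{equation}
 \label{eq:Lost}
 \Delta \le 3 \binom{X}{3} + 3Y,
 \qquad \text{where} \quad
 Y = \sum_{\{u,v\} \subset W} (d_u + d_v).
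\end{equation}
The sum $Y$ consists of $2\binom{X}{2}$ degrees. The degrees are identically
distributed and $H$ is independent of $W$, so the Cauchy--Schwarz inequality
gives $\E(Y^2 \mid W) \le 4 \binom{X}{2}^2 \, \E d_1^2$. Moreover, $d_1^2$
counts ordered pairs of equal or distinct neighbors of node 1 in
$H \subset \Gsub$, so that
\[
 \E d_1^2
 \le n_0 \pr(\glink) + n_0^2 \pr(\gtwostar)
 \lesssim \rho + \rho^2 \lesssim \rho.
\]
Squaring \eqref{eq:Lost} and applying \eqref{eq:Size}, we obtain
\[
 \E \Delta^2
 \ \lesssim \ \E \binom{X}{3}^2 + \E \binom{X}{2}^2 \cdot \E d_1^2
 \ \lesssim \ \rho^3 + \rho^2 \cdot \rho
 \ \lesssim \ \rho^3,
\]
as required.
\qed
\end{proof}

\begin{remark}
The proofs of both theorems are now complete. If one adds the truncation
argument of \cite{GKL}, the moment conditions for \eqref{eq:Concentration} can
be relaxed to
\[
 \varepsilon_M := \limsup \sum_{x>M} x^3 \pi(x) \to 0
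 \qquad \text{as } M \to \infty,
\]
which already holds when $(\pi)_4 \lesssim 1$. Indeed, replace every community
with more than $M$ members by an empty one, and let $N_R' \le N_R$ be the
resulting count. This lowers $(\pi)_2$ and $(\pi)_3$ by at most
$\varepsilon_M + o(1)$. For large fixed $M$, the new model satisfies
\eqref{eq:Orders} and has bounded community sizes. Hence
$\Var(N_R') \lesssim \E N_R$, and Proposition~\ref{the:Densities}, applied to
both models, gives $\E(N_R-N_R') \le (C\varepsilon_M + o(1)) \E N_R$ with $C$
independent of $M$. For $n_0 \gg n^{1-1/r}$ it follows that
\[
 \frac{\E|N_R - \E N_R|}{\E N_R}
 \le \frac{2\E(N_R-N_R') + \Var(N_R')^{1/2}}{\E N_R}
 \le 2C\varepsilon_M + o(1),
\]
and letting $M \to \infty$ yields \eqref{eq:Concentration}.
\end{remark}

\end{document}
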